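# Randomized Perimeter Defense using a Turret: Bounds for Every Range and Sharp Ratios at Short Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized online algorithms for the perimeter defense problem of Bajaj, Bopardikar, Von Moll, Torng and Casbeer, in which a turret with finite range and service time faces at most $N$ intruders. For a range of intruder speeds, deterministic algorithms are at best $(N-1)$-competitive. Let $n$ be the longest turning time divided by an intruder's flight time. Against an oblivious adversary, we show that the optimal randomized ratio is $\Theta(1+n)$ for every $N$, speed and range, provided that the service time is at most half the flight time. We then determine the exact asymptotic dependence on $N$ in a sector, when the service time and the range beyond the perimeter are sufficiently small. As $n\to\infty$ with $N$ superpolynomial in $n$, the ratio is
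$$\frac n2+(1+o(1))\,\frac n2\,\Psi\Big(\frac{2\ln N}{n}\Big),\qquad \Psi(y)=\inf_{s>0}\frac{y+\ln(\sinh s/s)}{s}.$$
The first term is the cost of a single intruder. The second is asymptotic to $\sqrt{n\ln N/3}$ for subexponential $N$, and to $n/2$ for superexponential $N$. On a full circle, with the range equal to the perimeter radius, we determine the ratio to within an additive $2$ for every $N$ and every service time up to half the flight time.

## I. Introduction

This work asks how much a turret that guards a perimeter can gain from randomization. Intruders appear on the outer boundary of a cone and fly radially toward the perimeter. The turret turns at bounded speed and must hold its heading for a fixed time to capture each of them.

Bajaj et al. [1] introduced this model. They proved that, for a range of intruder speeds, no deterministic algorithm is better than $(N-1)$-competitive. They also gave $1$- and $2$-competitive algorithms. These require a speed of order $1/N$ and offer no guarantee when the range ends at the perimeter. Weakening the adversary is one of the extensions proposed in [1]. Competitive analysis has also been applied to mobile defenders on lines and in cones [2], [3], and to a randomized mobile defender on a line [4].

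The problem is a form of online routing with time windows. Gutiérrez et al. [5] study such problems without service times. Azar and Vardi [6] allow service times, and obtain constant ratios when the windows are longer than twice the diameter. When the range ends at the perimeter and service is instantaneous, the model is the boundary guarding problem of Smith, Bopardikar and Bullo [7]. Under Poisson arrivals, their Longest Path policy captures at least a fraction $1-n$ of the offline optimum [7, Thm. IV.6]. This guarantee is empty for $n\ge1$.

These results do not say what is achievable against fast, adversarial intruders once the turret's position is hidden from the adversary. They also leave open how the ratio then depends on $N$.

We answer these questions as follows. Here $r$ is the range, $\rho$ the perimeter radius, $\Delta$ the service time and $T$ the flight time.

1. **A bound independent of $N$.** For all parameters with $\Delta<T$, the randomized ratio is at most $\beta(1+n)$. The explicit factor $\beta$ is at most $e+o(1)$ as $\Delta\to0$, and tends to $1$ if also $r\to\rho$.
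2. **A nearly matching lower bound.** As $\Delta\to0$, $r\to\rho$ and $N\to\infty$, the limiting ratio is at least $\lceil n\rceil$. The gap to $1+n$ vanishes as $n$ decreases to an integer.
3. **The exact price of a large raid.** Our main result, Theorem V.2, is the formula in the abstract. Its lower bound needs $r-\rho$ and $\Delta$ to be very small in terms of $n$ and $N$.

We use several existing ideas. Averaging plans made over shifted windows is standard in online optimization with look-ahead [8], [9]. Shifting guards along a path is familiar from eternal domination [10]. Rewards that grow as their probability shrinks come from prophet inequalities for dependent variables [11], and hiding a threshold in nested intervals is standard in online learning [12]. Combining posterior sampling with the minimax theorem follows [13].

The new ingredients are a *relay*, which supplies a continuous stream of plans without leaving any heading uncovered, and a raid that matches the large deviations of the relay's reserves.

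Section II states the model. Section III proves the lower bounds and Section IV presents the algorithms. Section V combines the two, and Section VI lists open questions.

## II. Problem Formulation

### A. Model

We use the model of [1]. The environment is a cone of unit radius and angle $2\theta$, and the perimeter has radius $\rho<1$. At most $N$ intruders are released at radius $1$ and move inward at speed $v$. The turret has angular speed $\omega$, range $r\in[\rho,1]$ and service time $\Delta>0$.

Divide all headings by $\omega$, so that the turret moves at unit speed in a space $X$ of length $2\theta/\omega$ and diameter $D$.

- If $\theta<\pi$ (a *sector*), then $X=[0,D]$ with $D=2\theta/\omega$.
- If $\theta=\pi$ (the *circle*), then $X$ is a circle with $D=\pi/\omega$.

Define
$$T=\frac{1-\rho}{v},\quad W=\frac{r-\rho}{v},\quad L=T-\Delta,\quad n=\frac DT,\quad \beta=\frac TL\,e^{W/L}.$$
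We assume $L>0$ throughout. Since $W\le T$, we have $\beta\le2e^2<15$ whenever $\Delta\le T/2$.

An input $\mathcal I$ lists a release time $t_i\ge0$ and a heading $x_i\in X$ for each intruder. To capture intruder $i$, the turret locks on at a time
$$\tau_i\in[t_i+L-W,\ t_i+L]$$
and stays at $x_i$ until the capture at time $\tau_i+\Delta$. A *schedule* is a $1$-Lipschitz trajectory in $X$ with non-overlapping locks on distinct intruders.

### B. Problem statement

A deterministic online algorithm locks only on released intruders. On two inputs that agree before time $t$, it has the same trajectory up to $t$ and starts the same locks before $t$. A randomized algorithm is a distribution over deterministic ones.

As in [1], the optimal offline algorithm $\mathcal O$ may spool up before a release. Our lower bounds do not use this power. We regard offline trajectories as defined at all real times.

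Every algorithm chooses its initial heading, as the sweeping algorithm of [1] does. Our results also hold if the turret starts at angle $0$ and nothing is released before time $\theta/\omega$, as in the lower bound of [1].

**Definition 1 (Randomized Competitive Ratio).** Let $m_{\mathcal A}(\mathcal I)$ be the number of intruders captured by $\mathcal A$. A randomized algorithm $\mathcal A$ is $c$-competitive if $\mathbb E\,m_{\mathcal A}(\mathcal I)\ge m_{\mathcal O}(\mathcal I)/c$ for every fixed input $\mathcal I$. We write $c_R$ for the infimum of all achievable $c$.

**Problem Statement.** *Determine $c_R$, and in particular its dependence on $N$.*

The answer involves the functions
$$\psi(s)=\ln\frac{\sinh s}{s},\qquad H(s)=s\psi'(s)-\psi(s),\qquad \Psi(y)=\inf_{s>0}\frac{\psi(s)+y}{s}.$$
Here $\psi$ is the log moment generating function of the uniform law on $[-1,1]$. It is strictly convex, and $0\le\psi(s)\le\min\{s,s^2/6\}$.

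The function $H$ increases from $0$ to $\infty$, and $H(s)\sim s^2/6$ as $s\to0$. The function $\Psi$ is concave and nondecreasing, with $\Psi(0)=0$. Convexity of $\psi$ gives
$$\Psi(H(s))=\psi'(s)=\coth s-1/s. \tag{1}$$
Hence $\Psi(y)\le\min\{1,\sqrt{2y/3}\}$, with asymptotic equality as $y\to0$ and as $y\to\infty$.

## III. Fundamental Limits

We use the easy direction of Yao's principle [14]. If a random input has $\mathbb E\,m_{\mathcal O}\ge b$, and $\mathbb E\,m_{\mathcal A}\le a$ for every deterministic online $\mathcal A$, then $c_R\ge b/a$. We begin with a single burst.

**Proposition III.1.** *If $1\le w\le N$ is an integer with $(w-1)\Delta\le\min\{W,L\}$, then*
$$c_R\ge\frac{\theta}{\omega\,(L-(w-1)\Delta/2)}.$$
*In particular, $c_R\ge\theta/(\omega L)$.*

*Proof.* Release $w$ intruders at time $0$ at one uniformly random heading. Then $\mathcal O$ captures them all. An online turret captures $j$ or more only if it starts within distance $L-(j-1)\Delta$ of them. This has probability at most $\omega(L-(j-1)\Delta)/\theta$. Sum over $j$. $\square$

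The next two constructions use *groups*. The group $(t,x,w)$ consists of $w$ intruders released at heading $x$ at times $t,t+\Delta,\dots,t+(w-1)\Delta$. It has two properties.

- **(G1)** Every capture from the group occurs during $[t+T-W,\ t+T+w\Delta]$.
- **(G2)** A turret that stays at $x$ throughout $[t+T-\Delta,\ t+T+w\Delta]$ can capture the whole group.

**Theorem III.2.** *Let $J,Q\ge2$ be integers such that*
$$N\ge\frac{Q^J-1}{Q-1}\qquad\text{and}\qquad (J-1)\Big(T+\frac W2+2Q^{J-1}\Delta\Big)<D.$$
*Then $c_R\ge J-(J-1)/Q$, both in a sector and on the circle.*

*Proof.* The raid marches along a shortest path of length $D$, faster than the turret can follow. Put $d=D/(J-1)$ and $\varepsilon=Q^{J-1}\Delta$. For $1\le k\le J$, group $k$ is $(t_k,x_k,Q^{k-1})$, where
$$t_k=(k-1)(T-W/2),\qquad x_k=(k-1)d.$$
Let $\mathcal I_j$ consist of the first $j$ groups. Choose $j\in\{1,\dots,J\}$ with $\Pr(j\ge k)=Q^{-(k-1)}$. Capturing the last group gives
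$$\mathbb E\,m_{\mathcal O}\ge(J-1)(1-1/Q)+1.$$

Fix a deterministic algorithm, and let $y(\cdot)$ be its trajectory on $\mathcal I_J$. For $j<J$, its trajectory on $\mathcal I_j$ agrees with $y$ up to $t_{j+1}$. Call $k$ *served* if the algorithm captures from group $k$ on some $\mathcal I_j$. By (G1), a served $k$ satisfies
$$\operatorname{dist}(y(t_k),x_k)\le T+\varepsilon$$
and, if $k<J$,
$$\operatorname{dist}(y(t_{k+1}),x_k)\le W/2+\varepsilon.$$
If $k<k'$ were both served, the triangle inequality would give
$$(k'-k)d\le(W/2+\varepsilon)+(k'-k-1)(T-W/2)+(T+\varepsilon).$$
This contradicts $d>T+W/2+2\varepsilon$. So at most one $k$ is served. Its group has size $Q^{k-1}$ and is present with probability $Q^{-(k-1)}$. Hence $\mathbb E\,m_{\mathcal A}\le1$. $\square$

We now give a raid that uses its $N$ intruders in an asymptotically optimal way.

**Theorem III.3.** *Consider a sector with $n\ge4$ and $W+N\Delta\le n^{-n}T$. If $s>0$ satisfies*
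$$\ln N\ge\frac n2H(s)+s\sqrt{n\ln n}+3\ln n, \tag{2}$$
*then $c_R\ge\frac n2(1+\psi'(s))-7$.*

*Proof.* The raid starts in the middle of the sector and moves toward a random end at the turret's own speed. Each round offers several nearby groups. The rear groups are larger, but capturing from them risks falling behind the raid for good.

We describe the rightward raid. The input is this raid or its mirror image, each with probability $1/2$.

**Step 1 (Geometry).** Put
$$\varepsilon=n^{-n}T,\qquad J=\lfloor n/2\rfloor-1,\qquad \nu=\lceil n\rceil.$$
Let $A_1,\dots,A_J$ be independent and uniform on $\{1,\dots,\nu\}$. Set $b_0=0$ and
$$d_k=3\varepsilon(\nu+1)^{J-k},\qquad u_{k,a}=b_{k-1}+ad_k,\qquad b_k=b_{k-1}+(A_k-1)d_k.$$
For $1\le k\le J$, round $k$ consists of the groups $(t_k,x_{k,a},w_{k,a})$, $1\le a\le\nu$, where
$$t_k=(k-1)(T+2\varepsilon),\qquad x_{k,a}=D/2+t_k+T+u_{k,a}.$$
The sequence $b_k$ is nondecreasing and $\nu d_{k+1}=d_k-d_{k+1}$. Therefore
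$$u_{i,a}\ge b_k+3\varepsilon\quad(i>k\ge0),\qquad u_{k+1,a}\le u_{k,A_k}-3\varepsilon. \tag{3}$$
In particular, $u_{k,a}\le\nu d_1\le3\varepsilon n^{n-2}$, so $u_{k,a}+2J\varepsilon\le T$. Since $JT\le D/2-T$, every heading lies in $[0,D]$.

**Step 2 (Sizes).** Cut $[-1,1]$ into $\nu$ equal intervals. Let $g(a)$ be the mass of the $a$th interval under the density $\frac12e^{su-\psi(s)}$. This density has mean $\psi'(s)$, and its relative entropy with respect to the uniform law is $H(s)$. Hence
$$\mu:=\sum_a g(a)\frac{a-1}{\nu}\ge\frac{1+\psi'(s)}2-\frac1n,\qquad \sum_a g(a)\ln(\nu g(a))\le H(s). \tag{4}$$
The second inequality is Jensen's inequality on each interval. The numbers $\ln(\nu g(a))$ lie in an interval of length $2s$.

Put $\Lambda=\frac n2H(s)+s\sqrt{n\ln n}$, and define
$$Z_0=n,\qquad Z_k=Z_{k-1}\,\nu g(A_k).$$
If $Z_{k-1}\le ne^\Lambda$, let
$$w_{k,a}=\Big\lfloor Z_{k-1}\sum_{a'>a}g(a')\Big\rfloor.$$
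Otherwise round $k$ is empty. By (2), the number of intruders is at most $J\nu ne^\Lambda\le n^3e^\Lambda\le N$.

By (G1), every capture in round $k$ occurs within $\varepsilon$ of $t_k+T$, and so before $t_{k+1}$. Rounds $1,\dots,k$ depend only on $A_1,\dots,A_{k-1}$.

**Step 3 (The online turret).** Fix a deterministic algorithm with trajectory $y$. Its *lead* $y(t)-t-D/2$ never increases. At a capture from group $(k,a)$, the lead is within $\varepsilon$ of $u_{k,a}$. This has three consequences.

- If $y(0)\le D/2$, then by (3) the turret captures nothing in the rightward raid.
- It captures from at most one group per round, because the groups are at least $3\varepsilon$ apart and the captures are at most $2\varepsilon$ apart in time.
- If it captures from a group $(k,a)$ with $a<A_k$, then its lead is at most $b_k+\varepsilon$. By (3), it captures nothing in later rounds.

Call the turret *alive* until the third event occurs. Condition on $A_1,\dots,A_{k-1}$, which determine its actions in round $k$, and suppose it is alive before that round.

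If it captures from group $a$, it gains at most $Z_{k-1}\sum_{a'>a}g(a')$. It stays alive exactly when $A_k\le a$, so
$$\mathbb E\big[Z_k\mathbf 1\{\text{alive after round }k\}\mid A_1,\dots,A_{k-1}\big]=Z_{k-1}\sum_{a'\le a}g(a').$$
If it captures nothing, this conditional expectation is $Z_{k-1}$.

Thus the number of captures so far plus $Z_k\mathbf 1\{\text{alive}\}$ is a supermartingale. The expected number of captures is therefore at most $Z_0=n$. In at least one of the two directions the turret captures nothing, so $\mathbb E\,m_{\mathcal A}\le n/2$.

**Step 4 (The offline turret).** By Step 1,
$$0\le x_{k+1,A_{k+1}}-x_{k,A_k}\le T.$$
Exactly $T$ time units separate $t_k+T+\varepsilon$ from $t_{k+1}+T-\varepsilon$. By (G2), $\mathcal O$ can capture every group $(k,A_k)$ in full.

Let $\widetilde{\Pr}$ be the law under which the $A_i$ are independent with distribution $g$. Then
$$\mathbb E\big[Z_{k-1}\mathbf 1\{Z_{k-1}\le ne^\Lambda\}\big]=n\,\widetilde{\Pr}\Big(\sum_{i<k}\ln(\nu g(A_i))\le\Lambda\Big)\ge n-1.$$
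Indeed, the sum has at most $n/2$ terms, each with range at most $2s$, and by (4) its mean is at most $\frac n2H(s)$. Hoeffding's inequality bounds the probability of an excess $x$ by $e^{-x^2/(ns^2)}$. This equals $1/n$ at $x=s\sqrt{n\ln n}$.

Averaging over $A_k$ gives $\mathbb E\,w_{k,A_k}\ge\mu(n-1)-1$. Using (4), $\mu\le1$ and $n/2-2\le J\le n/2$, we obtain
$$c_R\ge\frac{2J}{n}\big(\mu(n-1)-1\big)\ge J(1+\psi'(s))-3\ge\frac n2(1+\psi'(s))-7.\qquad\square$$

## IV. Online Algorithms

We describe a randomized turret by a mass $M$ of virtual turrets, whose motion is determined by the releases so far. The real turret is a random particle of this mass. Whenever the mass at its location splits, it follows each part with proportional probability.

Fix an integer $K\ge4$ and put $h=T/K$. A *plan at step $k$* is a schedule on $[kh,kh+T]$ whose locks start no earlier than $(k+3)h$ and concern only intruders released by time $kh$. Its starting heading is unrestricted. We write $|\Gamma|$ for the number of locks in a plan $\Gamma$.

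A *planner* selects, for each $k\ge-K$, a distribution $\pi_k$ on plans at step $k$. It may use only the releases up to time $kh$.

### A. The relay

The relay supplies one unit of mass to the plans of every step.

Place *posts* $1,\dots,q$ at the midpoints of $q$ equal cells of $X$. Take $q=\lceil nK\rceil$ in a sector. On the circle, take $q=\lceil2nK\rceil$, with $K$ large enough that $q\ge3$. Adjacent posts are at most $h$ apart. In a sector, also place *depots*, numbered $0$ and $q+1$, at the two ends.

Initially each post holds mass $\lambda$ and each depot holds mass $R$. On the circle, $R=0$. For each $-K\le k<0$, one further unit follows the trajectories of $\pi_k$. The total mass is
$$M=\lambda q+K+2R.$$

Step $k\ge0$ has four stages.

1. **Pair.** At time $kh$, the unit of step $k-K$ finishes. Divide it according to $\pi_{k-K}\times\pi_k$, so that each part has an old trajectory $Y'$ and a new trajectory $Y$.
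2. **Return.** Each part turns to the post $p'$ nearest to $Y'(kh)$, arriving by $(k+1)h$. If turning to $p'$ and waiting there would meet $Y$ during $[kh,(k+3)h]$, the part does this and follows $Y$ from the meeting. Otherwise the part is *indirect*, and is deposited at $p'$ at time $(k+1)h$.
3. **Shift.** During $[(k+1)h,(k+2)h]$, mass moves between neighboring posts as specified below.
4. **Dispatch.** For each indirect part, an equal mass is withdrawn at time $(k+2)h$ from the post $p$ nearest to $Y((k+3)h)$. It joins $Y$ at time $(k+3)h$.

Let $S_j$ be the mass that this step deposits at posts $1,\dots,j$, minus the mass that it withdraws from them. Thus $S_0=S_q=0$. In the shift, a signed mass
$$f_j=C_k+S_j$$
moves from $j$ to $j+1$, for $0\le j\le q$. The *circulation* $C_k$ is ours to choose. On the circle, $f_0=f_q$ is the flow on the single edge from $q$ to $1$. In a sector, the depots afterwards hold $R-z_k$ and $R+z_k$, where $z_k=C_0+\dots+C_k$.

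**Lemma IV.1.** *Suppose that on a given input every step has $|f_j|\le\lambda$ for all $j$ and, in a sector, $|z_k|\le R$. Then the relay is feasible, and its expected number of captures is*
$$\frac1M\sum_{k\ge0}\mathbb E_{\Gamma\sim\pi_k}|\Gamma|.$$

*Proof.* By induction, post $j$ holds $\lambda$ plus its deposit when the shift begins. If it sends mass in only one direction, it sends at most $\lambda$. If it sends mass in both directions, it sends $f_j-f_{j-1}=S_j-S_{j-1}$, which is at most its deposit. After the shift it holds $\lambda$ plus the mass to be withdrawn, which restores the invariant. The depots stay nonnegative because $|z_k|\le R$.

Hence a unit mass distributed as $\pi_k$ performs the locks of step $k$. A particle stays on its plan until $kh+T$. By then no intruder of that plan is available to a later lock. So no particle counts an intruder twice. $\square$

The deposits of a step total at most $1$, and so do its withdrawals. Therefore
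$$\max_jS_j-\min_jS_j\le1. \tag{5}$$

In a sector we need a finer bound. With probabilities taken under $\pi_{k-K}\times\pi_k$, define
$$\xi_k^+=\Pr\big(Y'(kh)<Y(kh)\big),\qquad \xi_k^-=\Pr\big(Y'(kh)>Y(kh)\big).$$
For an indirect part, the turn-and-wait path never meets $Y$, so their order is preserved. Thus $p'<p$ implies $Y'(kh)<Y(kh)$, and $p'>p$ implies $Y'(kh)>Y(kh)$. Since $S_j$ is the indirect mass with $p'\le j<p$ minus that with $p\le j<p'$, we get
$$-\xi_k^-\le S_j\le\xi_k^+. \tag{6}$$

We next show that good plans exist. Fix an input and an optimal offline schedule, with trajectory $Y^*$ and lock times $\tau_i$. Let $\delta\in[0,W]$ be a random delay with
$$\Pr(\delta\le x)=e^{(x-W)/L},\qquad 0\le x\le W.$$
Let $\Gamma_k$ follow $Y^*(t-\delta)$ on $[kh,kh+T]$. It locks at time $\tau_i+\delta$ on each intruder $i$ that is captured by $\mathcal O$ and satisfies
$$t_i\le kh\qquad\text{and}\qquad(k+3)h\le\tau_i+\delta\le t_i+L.$$
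These locks lie in their windows and end by $kh+T$. So $\Gamma_k$ is a plan at step $k$.

**Lemma IV.2.** *For every input, $\mathbb E_\delta\sum_{k\ge0}|\Gamma_k|\ge(K/\beta-4)\,m_{\mathcal O}$.*

*Proof.* Fix an intruder $i$ captured by $\mathcal O$, and let $\sigma=t_i+L-\tau_i\in[0,W]$. If $\delta\le\sigma$, then $i$ belongs to $\Gamma_k$ whenever $t_i\le kh\le\tau_i+\delta-3h$. There are at least $(L-\sigma+\delta)/h-4$ such $k$. Finally,
$$\mathbb E\big[(L-\sigma+\delta)\mathbf 1\{\delta\le\sigma\}\big]=Le^{(\sigma-W)/L}-\int_0^\sigma e^{(x-W)/L}\,dx=Le^{-W/L}=\frac T\beta.$$
Sum over $i$. $\square$

### B. Plan and Relay (PaR)

Algorithm PaR takes $\pi_k$ to be a single plan with the largest possible number of locks. Its relay parameters are as follows.

- In a sector, $\lambda=1$, $R=0$ and $C_k=0$.
- On the circle, $\lambda=\frac12$ and $C_k=-\frac12(\max_jS_j+\min_jS_j)$.

**Theorem IV.3.** *For every instance with $\Delta<T$, the ratio of PaR is at most $\beta(1+n)+o(1)$ as $K\to\infty$. Hence*
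$$c_R\le\beta(1+n).$$

*Proof.* By (5) and $S_0=0$, the hypotheses of Lemma IV.1 hold. In both geometries, $M\le nK+K+1$. The selected plan has at least $|\Gamma_k|$ locks for every value of $\delta$. For $K>4\beta$, Lemmas IV.1 and IV.2 therefore bound the ratio by
$$\frac{nK+K+1}{K/\beta-4}.\qquad\square$$

**Remark IV.4.** All masses in PaR are multiples of $1/2$, so it only needs to pick one of $2M$ deterministic turrets at the start. Each step solves an offline problem on the intruders already present. For $r=\rho$, this is the polynomial time longest path computation of [1].

The proof also applies when $\Delta=0$. For the on-boundary guarding problem of [7], with a free initial position, it guarantees on every input an expected fraction of the optimum arbitrarily close to $1/(1+n)$.

### C. Sample and Relay (SaR)

PaR needs only $\lambda=1/2$ on the circle, because mass can flow both ways around. In a sector, the depots can imitate the missing edge for as long as neither is empty. We choose plans so that the demands on the two depots nearly cancel.

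The planner will know the distribution of the input. We first show that this is no loss. Put $B=n(n+1)T$, and call a nonempty input *short* if all its releases lie in $[0,B]$.

**Lemma IV.5.** *Suppose that, for every finitely supported distribution on short inputs, some online algorithm has $\mathbb E\,m_{\mathcal A}\ge\mathbb E\,m_{\mathcal O}/c$. Then $c_R\le(1+1/n)c$.*

*Proof.* On a finite set of short inputs, deterministic algorithms produce only finitely many vectors of capture counts. Von Neumann's minimax theorem gives a mixture that is $c$-competitive on that set.

We pass to all short inputs by compactness. Label intruders by release time and then by heading. For each input, give trajectories the topology of locally uniform convergence. Record for each intruder either its lock time or an isolated symbol meaning "not captured". The feasible online schedules then form a compact space.

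The causality conditions of Section II are closed in the product of these spaces. So deterministic online algorithms form a compact Hausdorff space, on which each $\mathcal A\mapsto m_{\mathcal A}(\mathcal I)$ is continuous. Its Radon probability measures are weak-\* compact. The conditions $\mathbb E\,m_{\mathcal A}(\mathcal I)\ge m_{\mathcal O}(\mathcal I)/c$ are closed and have the finite intersection property. Hence one randomized algorithm is $c$-competitive on all short inputs.

For a general input, divide time into blocks of length $B$, separated by gaps of length $T+D=(n+1)T$, with a uniformly random offset. Run this algorithm afresh on the releases of each block, and ignore releases in the gaps. Each gap leaves time to finish one run and turn to the next starting heading. A block that begins before time $0$ is simulated with no releases until time $0$.

Every intruder captured by $\mathcal O$ is released in a block with probability $n/(n+1)$. Summing the guarantee over the blocks proves the claim. $\square$

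Now fix a finitely supported distribution on short inputs, and an optimal offline schedule for each input. Draw $\delta$ independently of the input. Let $\mathcal F_k$ be the $\sigma$-field generated by the releases up to time $kh$. It is trivial for $k<0$.

Algorithm SaR is the relay with the following choices, where $\lambda\ge1/2$ and $z_{-1}=0$.

- $\pi_k$ is the conditional law of $\Gamma_k$ given $\mathcal F_k$.
- $C_k$ is the point of $[\xi_k^--\lambda,\ \lambda-\xi_k^+]$ nearest to $-z_{k-1}$.
- If $|z_k|>R$ at some step, the algorithm *fails* and stops.

The sampled plans are valid for the true input, because they lock only on intruders already released. The interval for $C_k$ is nonempty because $\xi_k^++\xi_k^-\le1$. By (6), every point of it gives $|f_j|\le\lambda$.

**Lemma IV.6.** *Let $s>0$ and $\lambda=\frac12+\frac{\psi(s)}{2s}$. The probability that SaR fails in its first $\kappa$ steps is at most $2\kappa^2e^{-2sR/K}$.*

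*Proof.* Let $V=Y^*(kh-\delta)$. The old heading $Y'(kh)$ has the law of $V$ given $\mathcal F_{k-K}$. The new heading $Y(kh)$ has the law of $V$ given $\mathcal F_k$. With $G(x)=\Pr(V<x\mid\mathcal F_{k-K})$, it follows that
$$\xi_k^+=\mathbb E[G(V)\mid\mathcal F_k].$$
Given $\mathcal F_{k-K}$, the variable $G(V)$ is stochastically no larger than a uniform variable on $[0,1]$. Jensen's inequality gives
$$\mathbb E\big[e^{2s\xi_k^+}\mid\mathcal F_{k-K}\big]\le\int_0^1e^{2su}\,du=e^{s+\psi(s)}=e^{2s\lambda}. \tag{7}$$

Let $U$ be an interval of steps, and split it into residue classes modulo $K$. By convexity, and then by applying (7) repeatedly within each class,
$$\mathbb E\exp\Big(\frac{2s}K\sum_{k\in U}(\xi_k^+-\lambda)\Big)\le\frac1K\sum_{a=0}^{K-1}\mathbb E\exp\Big(2s\sum_{k\in U,\ k\equiv a}(\xi_k^+-\lambda)\Big)\le1.$$
So $\sum_{k\in U}(\xi_k^+-\lambda)>R$ has probability at most $e^{-2sR/K}$.

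Whenever $z_k<0$, the circulation $C_k$ is the right endpoint of its interval, and so
$$-z_k=-z_{k-1}+\xi_k^+-\lambda.$$
Go back to the last step at which $z$ was nonnegative. We see that $z_k<-R$ forces $\sum_{i\in U}(\xi_i^+-\lambda)>R$ for some interval $U$. The case $z_k>R$ is symmetric, with $\xi^-$ in place of $\xi^+$. A union bound over the two signs and at most $\kappa^2$ intervals finishes the proof. $\square$

**Theorem IV.7.** *Consider a sector with $n\ge2$ and $\Delta\le T/2$, and let $\hat N=\min\{N,T/\Delta\}$. Then*
$$c_R\le\beta\left[\frac n2+\frac n2\,\Psi\Big(\frac{2\ln(n^{37}\hat N)}{n}\Big)+6\right].$$

*Proof.* Take $K=\lceil150n\rceil$ and $\kappa=\lceil(B+T)/h\rceil$. On short inputs, only the first $\kappa$ steps contain locks, and all captures end by time $\kappa h$. We have $\kappa\le264n^3\le n^{12}$, so $2\kappa^3\le n^{37}$.

Fix $s>0$. Choose $\lambda$ as in Lemma IV.6, and set
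$$R=\frac K{2s}\ln(n^{37}\hat N).$$
Then SaR fails in these steps with probability at most $1/(\kappa\hat N)$.

A plan has at most $\hat N$ locks. Discarding the inputs on which SaR fails therefore lowers the expectation of $\sum_k\mathbb E[\,|\Gamma_k|\mid\mathcal F_k]$ by at most $1$. Since $m_{\mathcal O}\ge1$ on every short input, Lemmas IV.1 and IV.2 give
$$M\,\mathbb E\,m_{\mathrm{SaR}}\ge\Big(\frac K\beta-5\Big)\mathbb E\,m_{\mathcal O}\ge\frac K\beta\Big(1-\frac1{2n}\Big)\mathbb E\,m_{\mathcal O}.$$
The last step uses $\beta<15$. Since $\lambda\le1$ and $q\le nK+1$,
$$\frac MK\le\frac n2+\frac n2\cdot\frac{\psi(s)+2\ln(n^{37}\hat N)/n}{s}+2.$$
Apply Lemma IV.5 and take the infimum over $s$. The stated bound follows from $\Psi\le1$ and
$$\frac{1+1/n}{1-1/(2n)}\le1+\frac2n.\qquad\square$$

Unlike Theorem IV.3, this is an existence result. The minimax step does not provide an efficient algorithm.

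## V. Sharp Competitive Ratios

### A. Matching the bounds

**Corollary V.1.**

1. *If $\Delta\le T/2$, then $(1+n)/3\le c_R\le15(1+n)$ for all $N$, $r$ and $\theta$.*
2. *Fix $\theta,\rho,v,\omega$. As $N\to\infty$, $\Delta\to0$ and $r\to\rho$,*
$$\lceil n\rceil\le\liminf c_R\le\limsup c_R\le n+1.$$
3. *On the circle with $r=\rho$, for every $N$ and every $\Delta<T$,*
$$\frac\pi{\omega L}\le c_R\le\frac\pi{\omega L}+\frac TL.$$
4. *In a sector with $r=\rho$, $n\ge2$ and $\Delta\le T/2$,*
$$\frac\theta{\omega L}\le c_R\le\frac\theta{\omega L}+O\Big(\sqrt{n\ln(n\hat N)}\Big).$$

*Proof.* The upper bounds in parts 1–3 are Theorem IV.3. The upper bound in part 4 is Theorem IV.7 with $\Psi(y)\le\sqrt{2y/3}$. The lower bounds in parts 1, 3 and 4 follow from Proposition III.1 and $c_R\ge1$. The lower bound in part 2 is trivial for $n\le1$. Otherwise, use Theorem III.2 with $J=\lceil n\rceil$ and arbitrarily large fixed $Q$. $\square$

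By part 4, at $r=\rho$ a raid of $e^{o(n)}$ intruders is asymptotically no harder than one intruder. The main result determines the whole transition from $n/2$ to $n$.

**Theorem V.2.** *Consider a sequence of sector instances with*
$$n\to\infty,\qquad\frac{\ln N}{\ln n}\to\infty,\qquad W+N\Delta\le n^{-n}T.$$
*Then*
$$c_R=\frac n2+(1+o(1))\,\frac n2\,\Psi\Big(\frac{2\ln N}n\Big).$$
*In particular, if also $\ln N=o(n)$, then*
$$c_R=\frac n2+(1+o(1))\sqrt{\frac{n\ln N}3}.$$

*Proof.* Put $y=2\ln N/n$. We have $\beta=1+O(n^{-n})$. Also $n\Psi(y)\to\infty$, so additive constants may be absorbed into the error term.

Concavity and $\Psi(0)=0$ give $\Psi(ay)\le a\Psi(y)$ for $a\ge1$, and the reverse inequality for $0\le a\le1$. Since $\ln(n^{37}\hat N)\le(1+o(1))\ln N$, Theorem IV.7 gives the upper bound.

For the lower bound, pass to subsequences. It suffices to treat two cases.

**Case 1 ($y\to\infty$).** Every fixed $s$ eventually satisfies (2). Since $\psi'(s)\to1$ as $s\to\infty$ and $\Psi\le1$, Theorem III.3 gives the claim.

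**Case 2 ($y$ bounded).** Fix $\eta\in(0,1)$, and choose $s$ with $H(s)=(1-\eta)y$. Then $s$ is bounded, so $s^2=O(H(s))=O(y)$. Consequently,
$$s\sqrt{n\ln n}+3\ln n=O\big(\sqrt{\ln N\,\ln n}\big)=o(\ln N).$$
Since $\frac n2H(s)=(1-\eta)\ln N$, condition (2) eventually holds. By (1),
$$\psi'(s)=\Psi((1-\eta)y)\ge(1-\eta)\Psi(y).$$
Apply Theorem III.3 and let $\eta\to0$.

The last assertion follows from $\Psi(y)\sim\sqrt{2y/3}$ as $y\to0$. $\square$

### B. Numerical observations

The table evaluates the limit in Theorem V.2, using (1) at $s=\frac12,1,2,5,10$.

| $\lim\,(\ln N)/n$ | $0$ | $0.020$ | $0.076$ | $0.240$ | $0.652$ | $0.998$ | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\lim\,c_R/n$ | $0.5$ | $0.582$ | $0.657$ | $0.769$ | $0.900$ | $0.950$ | $1$ |

Randomization also helps on small instances. Take the values $N=40$, $\omega=1$, $\theta=\pi/4$ and $\Delta=0.01$ used in [1], together with $\rho=v=0.5$. For both $r=1$ and $r=0.7$, the deterministic lower bound of [1] is $39$.

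For $r=1$, Theorem IV.3 gives $c_R<7.2$. For $r=0.7$, Theorem IV.3 and Theorem III.2 with $J=2$ and $Q=18$ give $1.94<c_R<3.9$.

## VI. Conclusion and Future Directions

Against an oblivious adversary, the turret of [1] has a competitive ratio bounded independently of the number of intruders. In a sector with sufficiently short range and service time, a coordinated raid can asymptotically double the ratio forced by one intruder. Theorem V.2 gives the raid size needed for every intermediate value. On the circle with $r=\rho$, coordination adds at most $T/L$.

Three questions remain open.

- When $r$ is well above $\rho$, our bounds agree only up to a constant factor. Some dependence on $r$ is necessary: on the circle with $r=1$ and enough intruders, Proposition III.1 tends to $2n$ as $\Delta\to0$.
- Theorem III.3 uses very finely spaced headings. The second-order term may be smaller when $\Delta$ is fixed.
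- We do not know an efficient algorithm that attains Theorem IV.7.
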